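\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\UU}{\mathbb U}
\newcommand{\VV}{\mathbb V}
\newcommand{\PR}{\mathcal P}
\newcommand{\GR}{\mathcal G}
\newcommand{\LR}{\mathcal L}
\newcommand{\SR}{\mathcal S}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Vex}{Vex}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\smax}{smax}

\begin{document}

\title{Sharp worst-case error estimates for zero-sum games with privately observed independent diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
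\maketitle

\begin{abstract}
Gensbittel and Rainer showed that, when one player privately observes a Brownian motion, the values of the games with time step $h$ converge to the largest convex subsolution of a Hamilton-Jacobi equation on a space of measures. We make this theorem quantitative. For bounded Lipschitz payoffs the error is $O(\sqrt h\log(1/h))$ with compact action sets and $O(\sqrt{h\log(1/h)})$ with finite action sets. Both orders are optimal in their class, so the classical order $\sqrt h$ fails even for $2\times2$ games. The first estimate and the characterization also hold when each player observes his own diffusion. The two diffusions are assumed independent and uncontrolled, with continuous coefficients of linear growth and well-posed martingale problems.
\end{abstract}

\noindent{\bf A.M.S. classification:} 91A05, 91A15, 49L25, 60G42

\section{Introduction.}

We consider the following zero-sum game on a time interval $[t,T]$. Player 1 watches a diffusion $X$ with initial law $m$, and player 2 watches an independent diffusion $Y$ with initial law $n$. Actions are public and do not affect $X$ or $Y$. The players move at the points $t_q$ of a partition $\pi$, and player 1 pays
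\begin{equation}\label{payoff}
\E\Big[\sum_q (t_{q+1}-t_q)\,f(t_q,X_{t_q},Y_{t_q},u_q,v_q)\Big].
\end{equation}
The action sets are compact, and $f$ is bounded, continuous and Lipschitz in $(t,x,y)$. Let $V_\pi(t,m,n)$ be the value. We speak of the \emph{Brownian game} when $X$ is a Brownian motion and $Y$ is absent.

For the Brownian game, Gensbittel and Rainer \cite{GR} proved that $V_\pi$ converges as the mesh $|\pi|$ vanishes. They identified the limit $V$ as the largest bounded, continuous, convex subsolution of $\partial_tV+\LR V+H=0$ that vanishes at $T$. Here $\LR$ generates the flow of laws, and $H$ is the value of the one-shot game without private information. Their convergence proof uses compactness and gives no rate. Their characterization uses classical solutions built from the heat kernel, and they leave general diffusions open.

Our main result (Theorem \ref{main}) is an error estimate between $V_\pi$ and the limit equation. It holds for diffusions with continuous coefficients of linear growth and well-posed martingale problems. With two informed players the equation is formally
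\begin{equation}\label{HJ}
\max\Big\{\min\big\{\partial_tV+\LR V+H\,;\ \lambda_{\min}(D^2_mV)\big\}\,;\ \lambda_{\max}(D^2_nV)\Big\}=0 .
\end{equation}
For every bounded semicontinuous subsolution $U$ and supersolution $W$ with $U(T,\cdot)\le0\le W(T,\cdot)$, we show that
\[
U-C\omega(|\pi|)\le V_\pi\le W+C\omega(|\pi|),\qquad \omega(h)=\sqrt h\,\log(2+1/h),
\]
uniformly over initial laws with bounded second moments. The limit $V$ is the unique solution vanishing at $T$, and $|V_\pi-V|\le C\omega(|\pi|)$. For the Brownian game with finite action sets, one may take $\omega(h)=\sqrt{h\log(2+1/h)}$.

Our second result is that neither order can be improved, already within the assumptions of \cite{GR}. One fixed Brownian game has error at least $c\sqrt h\log(1/h)$ for all fine uniform partitions (Theorem \ref{low1}). No rate $o(\sqrt{h\log(1/h)})$ holds for all $2\times2$ Brownian games, even with a constant depending on the game (Theorem \ref{low2}).

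\medskip

For a fixed state in a finite set, the error in the $N$-stage game is $O(N^{-1/2})$, by Aumann and Maschler \cite{AM} and, with two informed players, Mertens and Zamir \cite{MZ}. Zamir \cite{Z} showed that this order is attained. Neyman \cite{N} bounded the constant in terms of the entropy of the prior, and Sandomirskiy \cite{Sa} found slower rates for heavy-tailed priors on infinite sets. Our logarithms have another cause: a Brownian motion renews the private information at every spatial scale between $\sqrt h$ and $1$, and these scales can be exploited simultaneously.

Equations with convexity constraints are due to Cardaliaguet \cite{C1,C2}. Cardaliaguet, Rainer, Rosenberg and Vieille \cite{CRRV} obtained the analogue of \eqref{HJ} for finite Markov chains, which may also be controlled. Gensbittel \cite{G} reformulated the one-sided equation through exposed points, and our definition of solutions is close in spirit. A fixed state with continuous law is treated in \cite{CR,CKLS}. We know of no published error estimate for the game of \cite{GR}. We do not treat controlled or correlated diffusions, nor strategies defined directly in continuous time.

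Several ideas are borrowed. Splittings and non-revealing replies come from \cite{AM}. Lemma \ref{entropy} combines the entropy argument of \cite{N} with chaining. Lemma \ref{fixed} is a square function estimate of Littlewood-Paley type \cite{St}. Lemma \ref{smooth} follows the duality method of Fleming and Vermes \cite{FV}. The examples draw on the L\'evy-Ciesielski construction of Brownian motion, and the second one truncates a multiscale gradient, in the spirit of \cite{AKT}.

Section \ref{model} describes the model. Section \ref{conv} proves the convergence of the values, with its rate. Section \ref{pde} contains the characterization and the main estimate, and Section \ref{sharp} the two examples.

\section{Model: notations and preliminaries.}\label{model}

\subsection{Measures and splittings}

Let $\PR$ be the set of probability measures on a Euclidean space, with the weak topology, and $\PR_2$ the subset of measures with finite second moment. We write
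\[
m(\phi)=\int\phi\,dm,\qquad \chi(x)=1+|x|^2,\qquad \Theta(m,n)=m(\chi)+n(\chi).
\]
The sets $\{m(\chi)\le R\}$ are compact. A function on $\PR_2$ is called l.s.c., u.s.c. or continuous if its restrictions to these sets are. This is implied by the same property for the Wasserstein distance $d_1$. We use the same convention for functions of $(t,m,n)$. If $g$ is bounded and l.s.c. and $\ep>0$, then $g+\ep m(\chi)$, extended by $+\infty$, has compact sublevel sets in $\PR$.

A \emph{splitting} of $m$ is a random probability measure $\mu$ with $\E\mu=m$. It is \emph{finite} if it takes finitely many values. Set $\Vex g(m)=\inf\E g(\mu)$, the infimum being over all splittings of $m$.

\begin{Lemma}\label{hull}
Let $g:\PR_2\to\R$ be bounded and l.s.c.
\begin{enumerate}
\item $\Vex g$ is convex and l.s.c. For every $\ep>0$,
\[
\Vex g(m)+\ep m(\chi)=\sup\big\{m(\phi):\ \phi\in C_b,\ m'(\phi)\le g(m')+\ep m'(\chi)\ \ \forall m'\in\PR_2\big\}.
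\]
\item If $g$ is convex, then $g(m)\le\E g(\mu)$ for every splitting $\mu$ of $m$.
\item If $g$ is the sum of a bounded weakly continuous function and a bounded convex l.s.c. function, then finite splittings suffice in the definition of $\Vex g$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $g_\ep=g+\ep m(\chi)$, so that $\Vex g_\ep=\Vex g+\ep m(\chi)$. Suppose that $\E\mu_k\to m$ and that $\E g_\ep(\mu_k)$ is bounded. The laws of the $\mu_k$ are then tight. Along a convergent subsequence, the limit $\mu$ is a splitting of $m$ with $\E g_\ep(\mu)\le\liminf\E g_\ep(\mu_k)$. So the convex function $\Vex g_\ep$ is weakly lower semicontinuous on $\PR$. It has the same continuous affine minorants as $g_\ep$, and the Fenchel-Moreau theorem gives the formula. Letting $\ep\to0$ shows that $\Vex g$ is l.s.c.

Point 2 follows from the Fenchel-Moreau theorem for $g_\ep$. For point 3, condition a splitting $\mu$ on finite $\sigma$-fields increasing to $\sigma(\mu)$. The resulting finite splittings converge to $\mu$ almost surely. Use dominated convergence for the continuous term and point 2 for the convex term.
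\end{proof}

\subsection{The diffusions and the payoff}

The process $X$ lives in $\R^d$ and has generator $A_t=b(t,x)\cdot\nabla+\frac12{\rm tr}(a(t,x)\nabla^2)$. The process $Y$ lives in $\R^{d'}$ and has a generator $A'_t$ of the same form. Dimension $0$ is allowed and means that the process is absent. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] The coefficients are continuous, $a$ is nonnegative definite, and $|b|^2+|a|\le L\chi$. The martingale problem for $A$ has a unique solution from every $(t,x)$. The same holds for $A'$.
\item[(A2)] The action sets $\UU,\VV$ are compact metric spaces. The function $f(t,x,y,u,v)$ is continuous, bounded by $L$, and $L$-Lipschitz in each of $t,x,y$.
\end{itemize}
A Brownian game has \emph{finite rank} if $f=\sum_{i=1}^k c_i(u,v)g_i(t,x)$, with $c_i$ bounded and $g_i$ bounded and Lipschitz. This covers finite action sets and their mixed extensions. We set
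\begin{equation}\label{omega}
\omega(h)=\begin{cases}\sqrt{h\log(2+1/h)}&\text{for a Brownian game of finite rank,}\\ \sqrt h\,\log(2+1/h)&\text{in general.}\end{cases}
\end{equation}
Constants $C$ depend only on $L,T,d,d'$. When the first line of \eqref{omega} is used, they also depend on $k$ and on the bounds for $c_i,g_i$.

By \cite[Chapters 10 and 11]{SV}, $X$ and $Y$ are Markov processes. Their transition kernels $P_{s,s'}$ and $Q_{s,s'}$ are jointly weakly continuous in $s,s'$ and the starting point. There is $C_0$ with $|A\chi|,|A'\chi|\le C_0\chi$. If $X$ starts from $m$, then
\begin{equation}\label{mom}
\E\sup_s|X_s|^2\le Cm(\chi),\qquad \E|X_{s'}-X_s|^2\le Cm(\chi)|s'-s|.
\end{equation}

Let $H(t,m,n)$ be the value in mixed actions of the one-shot game $\iint f(t,x,y,u,v)\,dm\,dn$, where $u$ minimizes. For the Brownian game under Isaacs' condition, this is the function $H$ of \cite{GR}. Define
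\[
|m-m'|_s=\sup_{y,u,v}\big|(m-m')(f(s,\cdot,y,u,v))\big|,
\]
and $|n-n'|_s$ symmetrically. These quantities are $2L$-Lipschitz in $s$ and at most $L$ times the bounded Lipschitz distance. Moreover
\begin{equation}\label{Hlip}
\begin{gathered}
|H(s,m,n)-H(s',m',n')|\le L|s-s'|+|m-m'|_s+|n-n'|_s,\\
|mP_{s,s'}-m|_r+|nQ_{s,s'}-n|_r\le C\sqrt{s'-s}\;\Theta(m,n).
\end{gathered}
\end{equation}
In particular $H$ is weakly continuous.

\subsection{The discrete time game}

Let $\pi=\{t=t_0<\dots<t_N=T\}$ and $h_q=t_{q+1}-t_q$. Before stage $q\in\{0,\dots,N-1\}$, player 1 learns $X_{t_q}$ and player 2 learns $Y_{t_q}$. They then choose $u_q$ and $v_q$ simultaneously, and both actions are announced. The players have perfect recall, may randomize privately, and do not observe payoffs. The total payoff is \eqref{payoff}. We write $V_\pi(t_q,\cdot)$ for the value of the game on $\{t_q,\dots,t_N\}$, with $V_\pi(T,\cdot)=0$.

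We shall reduce to finite action sets as follows. Given $\ep>0$, choose Borel retractions $u\mapsto[u]$ and $v\mapsto[v]$ onto finite subsets such that
\begin{equation}\label{round}
|f(t,x,y,u,v)-f(t,x,y,[u],[v])|\le\ep(\chi(x)+\chi(y)).
\end{equation}
A player can use a strategy of the finite game by rounding his opponent's actions. He then loses at most $C\ep\Theta$.

\begin{Lemma}\label{value}
The value $V_\pi$ exists. It is bounded by $LT$, convex in $m$ and concave in $n$. For fixed $N$, the value for the uniform partition of $[t,T]$ into $N$ steps is weakly continuous in $(t,m,n)$.
\end{Lemma}

\begin{proof}
With finite action sets, describe a strategy by the probabilities of playing each sequence of actions, given the player's observations and the opponent's actions. These form a convex weak$^*$ compact set of bounded functions. The payoff is bilinear and separately continuous, so the minimax theorem applies. The general case follows from \eqref{round}.

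If $m=\alpha m_1+(1-\alpha)m_2$, player 1 can draw the index $i$ from its conditional law given $X_t$, and then play nearly optimally for $m_i$. This gives convexity. Concavity is symmetric.

By Blackwell and Dubins \cite{BD}, there is a measurable map $\Phi:\PR\times[0,1]\to\R^d$ with the following property. For each $m$ and a uniform variable $\xi$, $\Phi(m,\xi)$ has law $m$, and almost surely $\Phi(\cdot,\xi)$ is continuous at $m$. Take independent uniform variables $\xi_q$ and put
\[
X_{t_0}=\Phi(m,\xi_0),\qquad X_{t_{q+1}}=\Phi(P_{t_q,t_{q+1}}(X_{t_q},\cdot),\xi_{q+1}).
\]
Build $Y$ in the same way from other variables. Letting each player observe his own uniform variables only gives him a private randomization, so the value is unchanged. The strategy sets are now independent of $(t,m,n)$. Along a convergent sequence of parameters, the states converge almost surely, by induction on $q$. Hence the payoffs converge uniformly over the strategies.
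\end{proof}

\section{Convergence of the values.}\label{conv}

\begin{Theorem}\label{rate}
Assume (A1) and (A2). There is a bounded continuous function $V$, convex in $m$ and concave in $n$, such that for every partition $\pi$ of $[t,T]$,
\[
|V_\pi(t,m,n)-V(t,m,n)|\le C\,\omega(|\pi|)\,\Theta(m,n).
\]
\end{Theorem}

The proof occupies the next three subsections.

\subsection{Variation of belief processes}

Let $t=t_0<\dots<t_N\le T$, and let $\lambda_0,\dots,\lambda_N\in[0,h]$ have sum at most $T$. Let $X$ start from $(t,m)$. Let $\mathcal F_s$ be generated by $X$ up to time $s$ and by auxiliary variables independent of $X$. Consider a filtration with $\GR_{-1}$ trivial and $\GR_q\subset\mathcal F_{t_q}$, and set
\[
D_q\xi=\E[\xi|\GR_q]-\E[\xi|\GR_{q-1}].
\]

\begin{Lemma}\label{entropy}
If the $\GR_q$ are finite, then
\[
\sum_q\lambda_q\,\E\sup_\phi|D_q\phi(X_{t_q})|\le C\,m(\chi)\sqrt h\,\log(2+1/h),
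\]
where $\phi$ ranges over the $1$-Lipschitz functions bounded by $1$.
\end{Lemma}

\begin{proof}
Let $\zeta$ be a discrete variable with finite Shannon entropy $\Ent(\zeta)$, and let $p_q$ be its law given $\GR_q$. The expected relative entropy of $p_q$ with respect to $p_{q-1}$ is $I_q=\Ent(\zeta|\GR_{q-1})-\Ent(\zeta|\GR_q)$. It dominates $\E\sum_z(\sqrt{p_q(z)}-\sqrt{p_{q-1}(z)})^2$. For $G_q\ge0$, the Cauchy-Schwarz inequality therefore gives
\[
\E\sum_zG_q(z)|p_q(z)-p_{q-1}(z)|\le2\|G_q(\zeta)\|_2\sqrt{I_q}.
\]
Since $\sum I_q\le\Ent(\zeta)$ and $\sum\lambda_q^2\le hT$, we obtain
\begin{equation}\label{pinsker}
\sum_q\lambda_q\,\E\sup_{|\psi|\le G_q}|D_q\psi(\zeta)|\le2\sqrt{hT\Ent(\zeta)}\,\max_q\|G_q(\zeta)\|_2 .
\end{equation}

Put $K=m(\chi)^{1/2}\ge1$. For $j\ge0$, sample $X$ at the times $t+k4^{-j}$, round the samples to $2^{-j}\Z^d$, and keep the result constant between sampling times. Call this path $Z^j$. By \eqref{mom}, $\|Z^j_s-X_s\|_2\le CK2^{-j}$.

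A $\Z^d$-valued variable $\xi$ has entropy at most $C+\E|\xi|$, by comparison with the law proportional to $e^{-|z|}$. The initial value of $2^jZ^j$ has mean size at most $CK2^j$. It has at most $T4^j$ increments, each of mean size at most $CK$. Hence the whole path satisfies $\Ent(Z^j)\le CK4^j$.

Let $J\ge0$ be the least integer with $2^{-J}\le\sqrt h$, and write
\[
\phi(X_s)=\phi(Z^0_s)+\sum_{j=1}^J\big[\phi(Z^j_s)-\phi(Z^{j-1}_s)\big]+\big[\phi(X_s)-\phi(Z^J_s)\big].
\]
To the first term apply \eqref{pinsker} with $\zeta=Z^0$ and $G_q=1$. To the $j$th difference apply it with $\zeta=(Z^j,Z^{j-1})$ and $G_q=|Z^j_{t_q}-Z^{j-1}_{t_q}|$. Each of these $J+1$ terms contributes at most $CK^{3/2}\sqrt h$. The last term contributes at most $CK\sqrt h$.
\end{proof}

For a single function of a Brownian motion, the scales are almost orthogonal. This improves the logarithm to its square root.

\begin{Lemma}\label{fixed}
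Let $X=B$ be a Brownian motion, continued up to time $T+1$. For $g(r,x)$ smooth and bounded with bounded derivatives, put
\[
[g]=\sup_{r\in[t,T],\ \tau\in[t,T+1]}\big\|(|g|+|\partial_rg|+|\nabla g|)(r,B_\tau)\big\|_2 .
\]
Then $\sum_q\lambda_q\|D_qg(t_q,B_{t_q})\|_2\le C\,[g]\sqrt{h\log(2+1/h)}$.
\end{Lemma}

\begin{proof}
We may assume $h\le1$ and $[g]\le1$. Consider the seminorm
\[
\mathcal N(\psi)=\Big(\sum_q\|D_q\psi(t_q,B_{t_q})\|_2^2\Big)^{1/2}.
\]
For smooth $\psi$, put $y_q(r)=\E[\psi(r,B_r)|\GR_q]$. The $q$th term of the sum is $\E y_q(t_q)^2-\E y_{q-1}(t_q)^2$. For $r\ge t_q$, It\^o's formula gives $y_q'(r)=\E[(\partial_r+\frac12\Delta)\psi(r,B_r)|\GR_q]$. Summing by parts,
\begin{equation}\label{energy}
\mathcal N(\psi)^2\le\|\psi(t_N,B_{t_N})\|_2^2+2\int_t^T\|\psi(r,B_r)\|_2\,\|(\partial_r+\tfrac12\Delta)\psi(r,B_r)\|_2\,dr .
\end{equation}

Let $P_s$ be the heat semigroup acting on $x$. For $s\in(0,1]$, put
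\[
\psi_s=\tfrac12\Delta P_sg,\qquad k(s,r)=\|\psi_{s/2}(r,B_{r+s/2})\|_2 .
\]
Differentiating the Gaussian kernel gives $|\nabla^iP_s\phi|^2\le Cs^{-i}P_s(\phi^2)$ for $i=1,2$. Also $\psi_s=P_{s/2}\psi_{s/2}$. With all functions evaluated at $(r,B_r)$, it follows that
\begin{equation}\label{psis}
\|\psi_s\|_2\le\min\{Cs^{-1/2},k(s,r)\},\qquad \|\partial_r\psi_s\|_2\le\frac Cs,\qquad \|\Delta\psi_s\|_2\le\frac Cs\,k(s,r).
\end{equation}

Set $\tau=r+s$, $r'=r+s/2$ and $g_\tau=g(\tau\wedge T,\cdot)$. Since $\|(g(r,\cdot)-g_\tau)(B_\tau)\|_2\le s$, the same kernel bound yields
\[
k(s,r)\le C+C\|\nabla^2P_{\tau-r'}g_\tau(B_{r'})\|_2 .
\]
It\^o's isometry for the martingale $\nabla P_{\tau-r'}g_\tau(B_{r'})$ gives
\[
\int_t^\tau\|\nabla^2P_{\tau-r'}g_\tau(B_{r'})\|_2^2\,dr'\le\|\nabla g_\tau(B_\tau)\|_2^2\le1 .
\]
Changing variables from $(s,r)$ to $(\tau,r')$, we get $\int_0^1\int_t^Tk^2\,dr\,ds\le C$. By \eqref{energy} and \eqref{psis}, $\int_0^1s\,\mathcal N(\psi_s)^2ds\le C$. By \eqref{energy} again, $\mathcal N(P_1g)\le C$.

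Now $P_hg=P_1g-\int_h^1\psi_s\,ds$, so the Cauchy-Schwarz inequality gives $\mathcal N(P_hg)\le C+C\sqrt{\log(1/h)}$. The contribution of $P_hg$ to the weighted sum is at most $\sqrt{hT}\,\mathcal N(P_hg)$. That of $g-P_hg=-\int_0^h\psi_s\,ds$ is at most $C\sqrt h$, by \eqref{psis}.
\end{proof}

A \emph{belief chain} from $(t,m)$ is a sequence $(m_q)$ adapted to a filtration of finite $\sigma$-fields $\GR_q$, with $m_0=m$ and $\E[m_{q+1}|\GR_q]=m_qP_{t_q,t_{q+1}}$.

\begin{Proposition}\label{var}
If all steps $h_q=t_{q+1}-t_q$ are at most $h$, then every belief chain satisfies
\[
\sum_qh_q\,\E\,|m_{q+1}-m_qP_{t_q,t_{q+1}}|_{t_{q+1}}\le C\omega(h)\,m(\chi).
\]
The same holds for the beliefs on $Y$.
\end{Proposition}

\begin{proof}
We realize the chain by signals, as in the splitting lemmas of \cite{CRRV,GR}. View the atoms of the $\GR_q$ as the nodes of a tree. Suppose that the current node has belief $m_q$, and children with conditional probabilities $\alpha_i$ and beliefs $m^i$. Using an independent lottery, move to child $i$ with probability
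\[
\alpha_i\,\frac{dm^i}{d(m_qP_{t_q,t_{q+1}})}(X_{t_{q+1}}).
\]
By induction, Bayes' rule and the Markov property, the nodes have the prescribed law, and $X_{t_q}$ has conditional law $m_q$ given $\GR_q$. Thus $(m_{q+1}-m_qP_{t_q,t_{q+1}})(\phi)=D_{q+1}\phi(X_{t_{q+1}})$. Apply Lemma \ref{entropy} with $\lambda_0=0$ and $\lambda_{q+1}=h_q$. In the finite rank case, apply instead Lemma \ref{fixed} to mollifications of each $g_i$, and pass to the limit.
\end{proof}

\subsection{A discrete comparison lemma}

For $s<s'$, write $h=s'-s$, $\hat m=mP_{s,s'}$ and $\hat n=nQ_{s,s'}$. Define
\begin{align*}
\SR^-_{s,s'}g(m,n)&=hH(s,m,n)+\inf_\mu\E\big[g(\mu,\hat n)-h|\mu-\hat m|_{s'}\big],\\
\SR^+_{s,s'}g(m,n)&=hH(s,m,n)+\sup_\nu\E\big[g(\hat m,\nu)+h|\nu-\hat n|_{s'}\big],
\end{align*}
where $\mu$ and $\nu$ range over the finite splittings of $\hat m$ and $\hat n$.

\begin{Lemma}\label{disc}
Let $\pi=\{t_0<\dots<t_N\}$. Let $U_q$ be bounded and convex in $m$, and let $W_q$ be bounded and concave in $n$. Suppose that $U_N\le W_N$ and that, for some $\ep_q\ge0$,
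\[
U_q\le\SR^+_{t_q,t_{q+1}}U_{q+1}+\ep_q\Theta,\qquad W_q\ge\SR^-_{t_q,t_{q+1}}W_{q+1}-\ep_q\Theta .
\]
Then $U_0-W_0\le C\big(\omega(|\pi|)+\sum_q\ep_q\big)\Theta$.
\end{Lemma}

\begin{proof}
Fix $\delta>0$ and start from $(m_0,n_0)=(m,n)$. Given the past, draw $m_{q+1}$ and $n_{q+1}$ independently, from splittings that are $\delta$-optimal for $\SR^-W_{q+1}$ and $\SR^+U_{q+1}$ at $(m_q,n_q)$. Write $\hat m_{q+1},\hat n_{q+1}$ for their conditional means. By the convexity of $U_{q+1}$ and the concavity of $W_{q+1}$,
\begin{multline*}
\E(U_q-W_q)(m_q,n_q)\le\E(U_{q+1}-W_{q+1})(m_{q+1},n_{q+1})+2\ep_q\E\Theta(m_q,n_q)+2\delta\\
+h_q\,\E\big[|m_{q+1}-\hat m_{q+1}|_{t_{q+1}}+|n_{q+1}-\hat n_{q+1}|_{t_{q+1}}\big].
\end{multline*}
Both sequences are belief chains, and $\E\Theta(m_q,n_q)\le C\Theta(m,n)$. Sum over $q$, apply Proposition \ref{var}, and let $\delta\to0$.
\end{proof}

\subsection{Proof of the convergence}

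\begin{Lemma}\label{step}
If $s<s'$ are two points of $\pi$ and $h=s'-s$, then
\begin{equation}\label{two}
\SR^-_{s,s'}V_\pi(s',\cdot)-\ep\Theta\le V_\pi(s,\cdot)\le\SR^+_{s,s'}V_\pi(s',\cdot)+\ep\Theta .
\end{equation}
Here $\ep=Ch^{3/2}$ if the points are consecutive, and $\ep=C(h^{3/2}+\omega(|\pi|))$ in general.
\end{Lemma}

\begin{proof}
By symmetry we prove only the left inequality.

Suppose first that the points are consecutive. By \eqref{round} we may assume that the action sets are finite. Fix a strategy of player 1, and let $m^u$ be the law of $X_s$ given his first action $u$. Let player 2 begin with an optimal mixed action for $H(s,m,n)$, ignoring $Y$. The first stage then pays at least $hH(s,m,n)-h\E|m^u-m|_s$.

Put $\mu=m^uP_{s,s'}$, a finite splitting of $\hat m$. Given the first actions, $(X_{s'},Y_{s'})$ has law $\mu\otimes\hat n$. By the Markov property, given $X_{s'}$, the earlier information of player 1 acts only as a private randomization. So player 2 can secure an amount arbitrarily close to $V_\pi(s',\mu,\hat n)$ in the remaining stages. Finally, \eqref{Hlip} gives $\E|m^u-m|_s\le\E|\mu-\hat m|_{s'}+C\sqrt h\,\Theta$.

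In general, iterate this inequality along the points $s=r_0<\dots<r_k=s'$ of $\pi$, with nearly optimal splittings. By Proposition \ref{var}, we obtain a belief chain $(m_i)$ such that
\[
V_\pi(s,m,n)\ge\E\Big[\sum_{i<k}(r_{i+1}-r_i)H(r_i,m_i,nQ_{s,r_i})+V_\pi(s',m_k,\hat n)\Big]-C\omega(|\pi|)\Theta .
\]
Since $\E[m_k|\GR_i]=m_iP_{r_i,s'}$, Jensen's inequality and \eqref{Hlip} give
\[
\E H(r_i,m_i,nQ_{s,r_i})\ge H(s,m,n)-\E|m_k-\hat m|_{s'}-C\sqrt h\,\Theta .
\]
As $m_k$ is a finite splitting of $\hat m$, the inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $\pi$ have $N$ steps, and let $\pi'\supset\pi$. Apply Lemma \ref{disc} along $\pi$ to $V_\pi$ and $V_{\pi'}$, in both orders. By Lemma \ref{step},
\[
|V_\pi-V_{\pi'}|\le C\big(\omega(|\pi|)+N\omega(|\pi'|)\big)\Theta .
\]
Comparing two partitions with finer and finer common refinements gives
\[
|V_{\pi_1}-V_{\pi_2}|\le C\big(\omega(|\pi_1|)+\omega(|\pi_2|)\big)\Theta .
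\]
So the limit $V$ exists and satisfies the estimate. Its other properties follow from Lemma \ref{value}.
\end{proof}

Passing to the limit in \eqref{two}, we also obtain, for all $s<s'$,
\begin{equation}\label{dpp}
\SR^-_{s,s'}V(s',\cdot)-Ch^{3/2}\Theta\le V(s,\cdot)\le\SR^+_{s,s'}V(s',\cdot)+Ch^{3/2}\Theta .
\end{equation}

\section{Characterization of the value and error estimate.}\label{pde}

Let $\mathcal E(m)=\iint e^{-|x-x'|^2}dm(x)dm(x')$. This function is strictly convex, because the Gaussian has a positive Fourier transform. A \emph{test function} on a compact interval $I\subset[0,T]$ is a function
\[
\varphi(t,m,n)=G\big(t,(m(w_i(t,\cdot)))_{i\le k},(n(z_j(t,\cdot)))_{j\le l}\big)+\alpha\mathcal E(m)+\alpha'\mathcal E(n)+c(t)\Theta(m,n).
\]
Here $\alpha,\alpha'$ are real, $G$ and $c$ are smooth, and $w_i,z_j$ are smooth and bounded with bounded derivatives. With the usual linear derivatives with respect to the measures, set
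\[
\LR\varphi=m\Big(A_t\frac{\delta\varphi}{\delta m}\Big)+n\Big(A'_t\frac{\delta\varphi}{\delta n}\Big).
\]
By It\^o's formula and \eqref{mom}, $(\partial_t+\LR)\varphi(t,m,n)$ is the right derivative at $s=t$ of $\varphi(s,mP_{t,s},nQ_{t,s})$.

\begin{Definition}\label{visc}
Below, $t<T$, the interval $I$ is a neighbourhood of $t$ in $[0,T]$, and extrema are taken over $I\times\PR_2\times\PR_2$.
\begin{enumerate}
\item A \emph{subsolution} of \eqref{HJ} is a bounded u.s.c. function $U$, convex in $m$, with the following property. If a test function $\varphi$ is strictly concave in $n$ and $U-\varphi$ is maximal at $(t,m,n)$, then $\partial_t\varphi+\LR\varphi+H\ge0$ there.
\item A \emph{supersolution} is a bounded l.s.c. function $W$, concave in $n$, with the following property. If a test function $\varphi$ is strictly convex in $m$ and $W-\varphi$ is minimal at $(t,m,n)$, then $\partial_t\varphi+\LR\varphi+H\le0$ there.
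\item A \emph{solution} is a function that is both.
\end{enumerate}
\end{Definition}

\begin{Theorem}\label{main}
Assume (A1) and (A2), and let $\omega$ be given by \eqref{omega}. Let $U$ be a subsolution with $U(T,\cdot)\le0$, and $W$ a supersolution with $W(T,\cdot)\ge0$. For every partition $\pi$ of $[t,T]$,
\[
U(t,\cdot)-C\omega(|\pi|)\Theta\le V_\pi(t,\cdot)\le W(t,\cdot)+C\omega(|\pi|)\Theta,
\]
with $C$ independent of $U$ and $W$. The limit value $V$ is the largest such subsolution, the smallest such supersolution, and the unique solution vanishing at $T$.
\end{Theorem}

\begin{Remark}
In the Brownian game, $\LR$ is the operator of \cite{GR}, and strict concavity in $n$ is a void condition. If $U-\varphi$ has a maximum, then $c\ge0$, so $\varphi$ is locally a test function in the sense of \cite{GR}. Their bounded convex subsolutions are therefore subsolutions in our sense, and their maximality theorem is recovered by letting $|\pi|\to0$.
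\end{Remark}

\begin{Proposition}\label{sol}
$V$ is a solution of \eqref{HJ}.
\end{Proposition}

\begin{proof}
By symmetry we check only the supersolution property. Let $\varphi$ and $(t,m,n)$ be as in Definition \ref{visc}. By \eqref{dpp}, there are finite splittings $\mu_h$ of $\hat m=mP_{t,t+h}$ such that
\begin{equation}\label{muh}
V(t,m,n)\ge hH(t,m,n)+\E\big[V(t+h,\mu_h,\hat n)-h|\mu_h-\hat m|_{t+h}\big]-Ch^{3/2}\Theta .
\end{equation}
Their laws are tight, since $\E\mu_h(\chi)$ is bounded. Any limit $\mu$ as $h\to0$ is a splitting of $m$. Using the weak lower semicontinuity of $V+\ep\Theta$ and then letting $\ep\to0$, we get $\E V(t,\mu,n)\le V(t,m,n)$. Hence $\E\varphi(t,\mu,n)\le\varphi(t,m,n)$.

This forces $\mu=m$ almost surely. Otherwise some event $\{\mu(\phi)>m(\phi)\}$, with $\phi\in C_b$, has probability in $(0,1)$. Jensen's inequality on this event and on its complement then contradicts strict convexity.

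Thus $\E|\mu_h-\hat m|_{t+h}\to0$. By \eqref{muh} and the convexity of $V$,
\[
\varphi(t+h,\hat m,\hat n)-\varphi(t,m,n)\le V(t+h,\hat m,\hat n)-V(t,m,n)\le-hH(t,m,n)+o(h).
\]
Divide by $h$ and let $h\to0$.
\end{proof}

Under (A1), the function $P_{s,s_1}\phi$ need not be differentiable. The next lemma provides a substitute. We use the soft maximum
\[
\smax(z_1,\dots,z_k)=\beta^{-1}\log\Big(k^{-1}\sum_ie^{\beta z_i}\Big).
\]
It is smooth, convex and nondecreasing, and lies between $\max z_i-\beta^{-1}\log k$ and $\max z_i$.

We also use the superposition principle \cite[Remark 2.3 and Theorem 2.5]{Tr}. Let $(\mu_s)$ be a Borel curve of probability measures solving $\partial_s\mu_s=A_s^*\mu_s$ weakly, with $\iint(|a|+|b|)\,d\mu_s\,ds<\infty$. Then it has a weakly continuous version, which is the curve of marginals of a solution of the martingale problem.

\begin{Lemma}\label{smooth}
Let $\phi\in C_b(\R^d)$, $s_1\in(0,T]$ and $\delta>0$. There is a smooth function $w$ on $[0,s_1]\times\R^d$, constant outside a compact set, such that
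\[
(\partial_s+A_s)w\ge0,\qquad |w(s,\cdot)-P_{s,s_1}\phi|\le\delta\chi .
\]
\end{Lemma}

\begin{proof}
Put $g(s,x)=P_{s,s_1}\phi(x)$. Let $\mathcal W$ be the set of smooth $w$, constant outside a compact set, with $(\partial_s+A)w\ge0$ and $w(s_1,\cdot)\le\phi$. By It\^o's formula, $w\le g$ for all $w\in\mathcal W$. The set $\mathcal W$ contains $-\|\phi\|_\infty$ and is stable under soft maxima.

It suffices to prove that $\sup_{\mathcal W}w=g$ pointwise. Indeed, $g$ is continuous, so the soft maximum of finitely many elements of $\mathcal W$ then approximates $g$ on any given compact set. Including the constant $-\|\phi\|_\infty$ among them takes care of the region where $\delta\chi$ is large.

Fix $(s_0,x_0)$. As $w$ ranges over the smooth compactly supported functions, the triples
\[
\Big(w(s_0,x_0)-g(s_0,x_0),\ \frac{(\partial_s+A)w}{\chi},\ \frac{\phi-w(s_1,\cdot)}{\chi}\Big)
\]
form an affine subspace of $\R\times C_0([0,s_1]\times\R^d)\times C_0(\R^d)$. We claim that its distance to the nonnegative cone is zero.

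Suppose not. The Hahn-Banach and Riesz theorems give $\alpha\ge0$ and nonnegative measures $\mu,\nu$ integrating $\chi$, such that $\nu(\phi)<\alpha g(s_0,x_0)$ and
\[
\alpha w(s_0,x_0)+\int(\partial_s+A)w\,d\mu=\nu(w(s_1,\cdot))\quad\text{for all such }w.
\]
By a cut-off and the growth condition, this identity extends to functions of time alone. Hence $\nu$ has mass $\alpha$, and the time marginal of $\mu$ is $\alpha$ times Lebesgue measure on $[s_0,s_1]$. The strict inequality excludes $\alpha=0$, so we take $\alpha=1$.

If $s_0=s_1$, then $\nu=\delta_{x_0}$. Otherwise $\mu=\mu_s\,ds$, where $(\mu_s)$ solves the Fokker-Planck equation from $\delta_{x_0}$ to $\nu$. The superposition principle and (A1) then give $\nu=P_{s_0,s_1}(x_0,\cdot)$. In both cases $\nu(\phi)=g(s_0,x_0)$, a contradiction.

So for each $\ep>0$ there is $w$ whose three components are at least $-\ep$. Put $\tilde w=w-\ep e^{(C_0+1)(s_1-s)}\chi$. Then
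\[
(\partial_s+A)\tilde w\ge0,\qquad \tilde w(s_1,\cdot)\le\phi,\qquad \tilde w(s_0,x_0)\ge g(s_0,x_0)-C\ep\chi(x_0).
\]
Let $\vartheta$ be smooth, convex and nondecreasing, constant near $-\infty$ and equal to the identity on $[-\|\phi\|_\infty,\infty)$. Then $\vartheta(\tilde w)\in\mathcal W$ and $\vartheta(\tilde w)\ge\tilde w$.
\end{proof}

We now turn the viscosity inequality into an inequality over one time step.

\begin{Proposition}\label{key}
Let $W$ be a supersolution, and let $\hat W(t,\cdot,n)=\Vex W(t,\cdot,n)$. For all $s_0<s_1$,
\[
\hat W(s_0,\cdot)\ge\SR^-_{s_0,s_1}\hat W(s_1,\cdot)-C(s_1-s_0)^{3/2}\Theta .
\]
\end{Proposition}

\begin{proof}
Put $h=s_1-s_0$ and $H_1=H(s_1,\cdot)$. Fix $n_0$, and set
\[
n_1=n_0Q_{s_0,s_1},\qquad g=hH_1(\cdot,n_1)+\hat W(s_1,\cdot,n_1).
\]
Let $\ep>0$, and let $\phi_0\in C_b$ satisfy $m(\phi_0)\le g(m)+\ep m(\chi)$ for all $m$. We shall prove that
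\begin{equation}\label{goal}
W(s_0,m,n_0)\ge(mP_{s_0,s_1})(\phi_0)-C(h^{3/2}+\ep)\Theta(m,n_0)\quad\text{for all }m.
\end{equation}
This is enough. The right side is the integral of a fixed function against $m$, so $W$ may be replaced by $\hat W$. Take the supremum over $\phi_0$, using point 1 of Lemma \ref{hull}, and let $\ep\to0$. This gives $\hat W(s_0,m,n_0)\ge\Vex g(mP_{s_0,s_1})-Ch^{3/2}\Theta$. We conclude by point 3 of that lemma and \eqref{Hlip}.

\medskip\noindent
1) \emph{A convex minorant in $m$.} Call $\phi\in C_b$ admissible if $m(\phi)\le W(s_1,m,n_1)+\ep m(\chi)$ for all $m$. By Lemma \ref{hull}, at each $m$ some admissible $\phi$ satisfies
\[
m(\phi)>m(\phi_0)-hH_1(m,n_1)-\ep .
\]
This condition is open in $m$, so finitely many $\phi$ suffice on $\{m(\chi)\le R\}$. Take $\ep R\ge\|W\|_\infty+\|\phi_0\|_\infty+hL$, and add the constant $-\|W\|_\infty$ to the family. Call the resulting functions $\phi_1,\dots,\phi_k$. For $\beta$ large, $F(m)=\smax(m(\phi_1),\dots,m(\phi_k))$ satisfies, on all of $\PR_2$,
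\begin{equation}\label{F}
m(\phi_0)-hH_1(m,n_1)-2\ep m(\chi)\le F(m)\le W(s_1,m,n_1)+\ep m(\chi).
\end{equation}

\medskip\noindent
2) \emph{A penalty in $n$.} The set $\{(m,n):W(s_1,m,n)+2\ep\Theta(m,n)\le F(m)\}$ is compact. By \eqref{F} it does not meet $\{n=n_1\}$. Hence $n_1$ has a neighbourhood
\[
O=\{n:\ (n-n_1)(\psi_j)>-1,\ j=1,\dots,l\},\qquad\psi_j\in C_b,
\]
such that, for $n\in O$ and all $m$,
\[
F(m)\le W(s_1,m,n)+2\ep\Theta,\qquad h|H_1(m,n)-H_1(m,n_1)|\le\ep .
\]
Let $\gamma$ be smooth and nondecreasing, zero on $[0,\infty)$, and equal to a sufficiently negative constant on $(-\infty,-1]$. Put $\Psi(n)=\sum_j\gamma((n-n_1)(\psi_j))$. Then $\Psi(n_1)=0$ and, for all $(m,n)$,
\begin{align}
F(m)+\Psi(n)&\le W(s_1,m,n)+2\ep\Theta,\label{term}\\
F(m)-m(\phi_0)-\Psi(n)&\ge-hH_1(m,n)-3\ep\Theta .\label{slope}
\end{align}

\medskip\noindent
3) \emph{The test function.} Apply Lemma \ref{smooth} to $\phi_0,\dots,\phi_k$, and its analogue for $A'$ to $\psi_1,\dots,\psi_l$. Substitute the resulting functions in the formulas for $m(\phi_0)$, $F(m)$ and $\Psi(n)$. This gives functions $\tilde F_0(s,m)$, $\tilde F(s,m)$ and $\tilde\Psi(s,n)$. For $\delta$ small, they are within $\ep\Theta$ of $(mP_{s,s_1})(\phi_0)$, $F(mP_{s,s_1})$ and $\Psi(nQ_{s,s_1})$. Since $\smax$ and $\gamma$ are nondecreasing, applying $\partial_s+\LR$ to any of the three gives a nonnegative function.

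Choose $\eta>0$ with $\eta\le\min(h,\ep)$ and $\eta(\|F\|_\infty+\|\phi_0\|_\infty)\le\ep h$. Set
\[
s_-=\max(s_0-\eta,0),\qquad h'=s_1-s_-,\qquad\theta(s)=(s_1-s)/h'.
\]
On $[s_-,s_1]$, define
\begin{gather*}
\varphi=\theta\tilde F_0+(1-\theta)\tilde F+(1+\theta)\tilde\Psi+\ep\mathcal E(m)-c(s)\Theta+\kappa(s),\\
c(s)=C_1(h^{3/2}+\ep)(1+\theta(s))e^{C_0(s_1-s)} .
\end{gather*}
Here $\kappa$ is smooth, nondecreasing and zero on $[s_0,s_1]$. If $s_0>0$, we take $\kappa(s_-)$ so negative that $\varphi\le W$ at time $s_-$. The test function $\varphi$ is strictly convex in $m$. By \eqref{term}, $\varphi\le W$ at time $s_1$ as soon as $C_1\ge5$.

Using \eqref{slope}, $|\LR\mathcal E|\le C\Theta$ and $|\LR\Theta|\le C_0\Theta$, we find
\[
h'(\partial_s+\LR)\varphi\ge-hH_1(mP_{s,s_1},nQ_{s,s_1})-C\ep\Theta+C_1(h^{3/2}+\ep)\Theta .
\]
On the other hand, \eqref{Hlip} gives
\[
h'H(s,m,n)\ge hH_1(mP_{s,s_1},nQ_{s,s_1})-C(h^{3/2}+\ep)\Theta .
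\]
So $\partial_s\varphi+\LR\varphi+H>0$ everywhere, for a constant $C_1$ depending only on the data.

\medskip\noindent
4) \emph{Conclusion.} Since $c>0$, the function $W-\varphi$ attains its minimum on $[s_-,s_1]\times\PR_2\times\PR_2$. A negative minimum cannot occur at time $s_1$. Nor can it occur at time $s_-$, unless $s_-=s_0=0$. Definition \ref{visc} would therefore apply at such a minimum, contradicting step 3. Thus $W\ge\varphi$. At $(s_0,m,n_0)$ we have $\kappa=0$, $\tilde\Psi\ge-\ep\Theta$ and $1-\theta\le\eta/h$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The function $\hat W$ is concave in $n$, as an infimum of concave functions. Also $\hat W\le W$ and $\hat W(T,\cdot)\ge0$. By Lemma \ref{step} and Proposition \ref{key}, Lemma \ref{disc} applies to $U_q=V_\pi(t_q,\cdot)$ and $W_q=\hat W(t_q,\cdot)$, with $\ep_q=Ch_q^{3/2}$. This gives the upper bound on $V_\pi$. The lower bound follows by exchanging the players and replacing $f$ by $-f$. Letting $|\pi|\to0$ yields $U\le V\le W$, and Proposition \ref{sol} completes the proof.
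\end{proof}

\section{Optimality of the rates.}\label{sharp}

We now consider the Brownian game with $d=1$, $t=0$ and $T=1$. Let $V_N(m)$ be its value for the uniform partition with step $h=1/N$. In both examples $H\equiv0$, so $V\equiv0$ by Theorem \ref{main}.

\subsection{Compact action sets}

Let $\UU$ be the set of $1$-Lipschitz functions on $\R/\Z$ bounded by $1$, with the uniform topology. Let $\VV$ be the set of probability measures on $\R/\Z$, and put
\begin{equation}\label{game1}
f(x,u,v)=u(x)-v(u).
\end{equation}
Assumption (A2) holds. The actions $u=0$ and $v=m$ modulo $1$ show that Isaacs' condition holds in pure actions, with $H=0$.

\begin{Theorem}\label{low1}
For the game \eqref{game1} there is $c>0$ such that, for all $m\in\PR_2$ and $N\ge32^2$,
\[
V_N(m)\le-c\sqrt h\,\log(1/h).
\]
\end{Theorem}

\begin{proof}
Player 1 hides $B$ behind a noise whose possible values are well separated at many scales. He then sends a weak signal about each scale.

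\medskip\noindent
1) \emph{The noise.} Put $r_j=32^{-j}$, and let $J\ge1$ be the largest integer with $r_J\ge\sqrt h$. Player 1 draws uniform phases $\alpha_1,\dots,\alpha_J$ in $[0,1]$ and fair signs $\xi_{j,k}$. These variables are independent, and independent of $B$. Set
\[
c_j(s)=2r_j\,{\rm dist}(s/r_j^2+\alpha_j,\Z),\qquad\xi_j(s)=\xi_{j,\lfloor s/r_j^2+\alpha_j\rfloor},\qquad Z_s=\sum_{j=1}^Jc_j(s)\xi_j(s).
\]
Each sign thus multiplies a tent of duration $r_j^2$ and height $r_j$. The squared Cameron-Martin norm of this tent is $4$. For fixed $s$, the $c_j(s)$ are independent and uniform on $[0,r_j]$.

Call $j$ \emph{good} at time $s$ if $|\sum_{i\le j}e_ic_i(s)|\ge r_j/8$ for all nonzero $e\in\{-1,0,1\}^j$. Up to sign, there are $3^{j-i}$ vectors whose first nonzero entry is the $i$th. Each violates the condition with probability at most $r_j/(4r_i)$. So $j$ is good with probability at least
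\[
1-\frac14\sum_{k\ge0}(3/32)^k\ge\frac12 .
\]

For $\sigma\in\{-1,1\}^J$, let $z(\sigma)=\sum_ic_i(s)\sigma_i\in[-1/31,1/31]$. If $\sigma$ and $\sigma'$ differ at a good index $j$, then
\[
|z(\sigma)-z(\sigma')|\ge2(r_j/8-r_j/31)\ge r_j/8 .
\]
For good $j$ we may therefore define $g_{j,s}(z(\sigma))=\sigma_j$. Extend $g_{j,s}$ to the circle by linear interpolation between consecutive points. If $|\theta_j|\le2$, then
\begin{equation}\label{inU}
\frac1{40}\sum_{j\text{ good}}\theta_jr_jg_{j,s}\in\UU .
\end{equation}
Indeed, if $j$ is the first good index at which $\sigma$ and $\sigma'$ differ, the sum changes by at most $4\sum_{i\ge j}r_i\le5r_j$ between $z(\sigma)$ and $z(\sigma')$. Interpolation preserves the Lipschitz bound.

\medskip\noindent
2) \emph{The strategy.} Let $\eta_{q,j}$ be further independent signs, with mean $\beta_j=\sqrt h/(2r_j)$. Put
\[
S_q=B_{t_q}+Z_{t_q},\qquad\ep_{q,j}=\xi_j(t_q)\eta_{q,j}.
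\]
Let $\mathcal H_q$ be generated by the phases, by $S_0,\dots,S_q$, and by the $\ep_{p,j}$ with $p<q$. At stage $q$, player 1 plays
\[
u_q(x)=-\frac1{40}\sum_{j\text{ good at }t_q}r_j\big(\ep_{q,j}-\E[\ep_{q,j}|\mathcal H_q]\big)\,g_{j,t_q}(S_q-x).
\]
This action belongs to $\UU$ by \eqref{inU}. His past actions are $\mathcal H_q$-measurable, and $\E[u_q(x)|\mathcal H_q]=0$ for every $x$. Hence $\E\,v_q(u_q)=0$, whatever player 2 does. Since $g_{j,t_q}(Z_{t_q})=\xi_j(t_q)$ and $r_j\beta_j=\sqrt h/2$, the expected stage payoff is
\begin{equation}\label{stage}
\E\,u_q(B_{t_q})=-\frac{\sqrt h}{80}\sum_{j=1}^J\E\big[{\bf 1}_{\{j\text{ good}\}}\Var(\xi_j(t_q)|\mathcal H_q)\big].
\end{equation}

\medskip\noindent
3) \emph{The signs remain uncertain.} Let $t_q\ge1/2$, so that the current tent of level $j$ begins after time $0$. Condition on the phases. The expected conditional variance of $\xi=\xi_j(t_q)$ can only decrease if we reveal all the other signs $\xi_{i,k}$, the whole path $B+Z$, and all the $\ep_{p,i}$.

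Given the other signs, let $p_\pm$ be the densities of these observations when $\xi=\pm1$. The two laws of the path differ by a shift of squared Cameron-Martin norm at most $16$. Their Hellinger affinity is thus at least $e^{-2}$. At most $2r_j^2/h$ of the $\ep_{p,j}$ depend on $\xi$, and each has affinity $\sqrt{1-\beta_j^2}\ge1-\beta_j^2$. Therefore
\[
\int\sqrt{p_+p_-}\ge e^{-2}\big(1-2r_j^2\beta_j^2/h\big)=e^{-2}/2 .
\]
By the Cauchy-Schwarz inequality, the expected conditional variance satisfies
\[
\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge e^{-4}/4 .
\]
Goodness depends only on the phases. So \eqref{stage} is at most $-c\sqrt h\,J$ when $t_q\ge1/2$, and it is always nonpositive. Summing with weights $h$ proves the theorem.
\end{proof}

\subsection{Two actions for each player}

Let $g$ be $2\pi$-periodic, $1$-Lipschitz and bounded by $1$. Consider
\begin{equation}\label{game2}
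f(x,u,v)=u\,(v-g(x)),\qquad\UU=\VV=\{-1,1\}.
\end{equation}
Mixed actions with means $0$ and $m(g)$ show that $H=0$. One may equally take $\UU=\VV=[-1,1]$, and then Isaacs' condition holds in pure actions. Let $m$ be uniform on $[0,2\pi]$, and write $V_N^g$ for the value.

\begin{Theorem}\label{low2}
There are $c>0$ and a sequence $N\to\infty$ along which
\[
\inf_gV_N^g\le-c\sqrt{h\log(1/h)} .
\]
Moreover, for every positive function $\omega_0(h)=o(\sqrt{h\log(1/h)})$, there is a fixed $g$ such that $\limsup_N|V_N^g|/\omega_0(1/N)=\infty$.
\end{Theorem}

\begin{proof}
For a random sequence $u=(u_q)$, put $\Lambda(u,g)=\E\sum_qh\,u_q\,g(B_{t_q})$. Suppose that the $u_q\in[-1,1]$ are independent and centred, and are generated from the past of $B$ and private lotteries. Player 1 can play $u_q$, or a sign with mean $u_q$. The payoff is then $-\Lambda(u,g)$ against every strategy of player 2. Using also $-u$, we get
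\begin{equation}\label{Lam}
V_N^g\le-|\Lambda(u,g)| .
\end{equation}
We first construct an unbounded sequence, and truncate it at the end.

\medskip\noindent
1) \emph{Independent signs correlated with $B$.} Let $p\ge1000$ be a large even integer, fixed below. Put
\[
r_j=p^{-j},\qquad c_j(x)=\cos(x/r_j),\qquad N=2p^{2J}.
\]
For $1\le j\le J$, a block of level $j$ is an interval $I=[s_I,s_I+r_j^2)\subset[0,1)$ with $s_I\in r_j^2\Z$. Set $Z_I=c_j(B_{s_I})$. Order all blocks by starting time, with longer blocks first in case of a tie.

In this order, and using independent uniform lotteries, draw a sign $\xi_I$ with conditional mean $\frac12(Z_I-\E[Z_I|\mathcal H_I])$. Here $\mathcal H_I$ is generated by the preceding signs. Since $\E[\xi_I|\mathcal H_I]=0$, the signs are independent and fair. The sign $\xi_I$ is available at time $s_I$, and
\[
\E[\xi_IZ_I]=\tfrac12\E\Var(Z_I|\mathcal H_I)\ge0 .
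\]

We claim that $\E[\xi_IZ_I]\ge1/10$ if $I$ has level $j$ and $s=s_I\notin r_{j-1}^2\Z$. This covers at least half of the blocks of level $j$.

Let $\tau$ be the first time after $s-r_j^2$ at which $B\in2\pi r_{j+1}\Z$. Reflect $B$ after $\tau$ about $B_\tau$. The preceding blocks that start later than $s-r_j^2$ all have level $i>j$, and for these levels $c_i(B)$ is invariant under the reflection. With the same lotteries, the preceding signs are therefore unchanged.

Let $\tilde Z_I$ be the reflected value of $Z_I$. By the reflection principle, $\tilde Z_I$ and $Z_I$ have the same conditional law given $\mathcal H_I$. Hence $\|Z_I-\tilde Z_I\|_2^2\le4\E\Var(Z_I|\mathcal H_I)$. Moreover
\[
Z_I-\tilde Z_I=-2\sin(B_\tau/r_j)\sin\big((B_s-B_\tau)/r_j\big){\bf 1}_{\{\tau<s\}} .
\]
By scaling and stationarity modulo $2\pi$, the second moment of this variable depends only on $p$. As $p\to\infty$, it tends to
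\[
4\,\E[\sin^2B_0]\;\E[\sin^2(B_1-B_0)]=1-e^{-2}>4/5 .
\]
Fixing $p$ large proves the claim.

\medskip\noindent
2) \emph{A Gaussian sequence.} A block $I$ of level $j$ contains an even number $n_j=r_j^2/h$ of stages. Let $e_I\in\R^N$ be equal to $n_j^{-1/2}$ on its first half, to $-n_j^{-1/2}$ on its second half, and to $0$ elsewhere. These Haar vectors are orthonormal. Put
\[
\eta=\sum_I\xi_I|G_I|e_I+\eta^\perp .
\]
The $G_I$ are standard Gaussian variables, and $\eta^\perp$ is a standard Gaussian vector in the orthogonal complement of the $e_I$. They are independent of each other and of everything else. Then $\eta$ is a standard Gaussian vector in $\R^N$, and $\eta_q$ is available at time $t_q$.

Since $P_sc_i=e^{-s/(2r_i^2)}c_i$, for a block $I$ of level $j$ we have
\[
\E\Big[\xi_I\sum_qe_I(q)c_i(B_{t_q})\Big]=\sqrt{n_j}\,\gamma_{ij}\,\E[\xi_Ic_i(B_{s_I})],
\]
where
\[
\gamma_{ij}=\frac{1-e^{-r_j^2/(4r_i^2)}}{n_j}\sum_{k=0}^{n_j/2-1}e^{-kh/(2r_i^2)} .
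\]
Here $\gamma_{jj}\ge1/12$ and $0\le\gamma_{ij}\le\min(1,r_j^2/r_i^2)$. It follows that $\sum_{i\ne j}r_i\gamma_{ij}\le2r_j/(p-1)$.

Let $\bar g=J^{-1/2}\sum_{i=1}^Jr_ic_i$. There are $r_j^{-2}$ blocks of level $j$, and $h\sqrt{n_j}=\sqrt h\,r_j$. By step 1,
\begin{equation}\label{gauss}
\Lambda(\eta,\bar g)\ge\frac{\sqrt{2/\pi}}{\sqrt J}\sum_{j=1}^J\sqrt h\,\Big(\frac1{240}-\frac2{p-1}\Big)\ge c\sqrt{hJ}.
\end{equation}

\medskip\noindent
3) \emph{Truncation.} Let $u_q=\theta(\eta_q)$, with $\theta$ odd and of linear growth, and let $\GR_q=\sigma(\eta_0,\dots,\eta_q)$. Then $\E[u_qg(B_{t_q})]=\E[u_qD_qg(B_{t_q})]$. Let $g$ be periodic and Lipschitz with mean zero. Since $B$ is uniform modulo $2\pi$, Lemma \ref{fixed}, mollification and Poincar\'e's inequality give
\begin{equation}\label{bil}
|\Lambda(u,g)|\le C\sqrt{hJ}\;\|u_0\|_2\,\|g'\|_{L^2(m)},
\end{equation}
with $C$ independent of $J$.

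The derivative $\bar g'=-J^{-1/2}\sum_i\sin(p^ix)$ is odd. It is bounded in $L^4(m)$ uniformly in $J$, because only paired frequencies contribute to its fourth moment. Let $\theta_K$ be the truncation to $[-K,K]$. Put $u^K_q=\theta_K(\eta_q)$, and let $g^K$ be the periodic primitive of $\theta_K(\bar g')$ with mean zero. Then
\[
\|u^K_0-\eta_0\|_2+\|(g^K-\bar g)'\|_{L^2(m)}\le C/K .
\]
By \eqref{gauss} and \eqref{bil}, $\Lambda(u^K,g^K)\ge\frac c2\sqrt{hJ}$ for some $K$ independent of $J$. Apply \eqref{Lam} to $u=u^K/K$ and $g=g^K/(4K)$. Since $J$ is comparable to $\log(1/h)$, this proves the first assertion.

Finally, the linear forms $g\mapsto\Lambda(u^K/K,g)/\omega_0(h)$ have unbounded norms on the Banach space of $2\pi$-periodic Lipschitz functions. By the Banach-Steinhaus theorem, they are unbounded at some fixed $g$. Normalizing this function and using \eqref{Lam} proves the second assertion.
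\end{proof}

\end{document}
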